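# A deterministic preprocessed splitting iteration for computing PageRank in few sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting iterations for PageRank slow down as the damping factor $\alpha$ approaches 1, and each product with the transition matrix $P$ costs one sweep through its entries. We construct a deterministic splitting with a prescribed convergence factor. Let $P$ be any $n\times n$ column stochastic matrix whose entries can be read in sweeps, let $\kappa=n/(1-\alpha)$, and let $1/n\le\gamma\le1/2$. A preprocessing stage of $O(\log\kappa/\log(1/\gamma))$ sweeps, storing $O(n\gamma^{-2}\log^{12}n\,\log\kappa)$ numbers, yields a stationary iteration with one sweep per step and spectral radius at most $\gamma$. In particular, if $1-\alpha$ and the tolerance are at least inverse polynomial in $n$, then $O(1/\delta)$ sweeps suffice with storage $O(n^{1+\delta})$, for every fixed $\delta\in(0,1)$. The key step is to run all levels of a nonlinear continuation concurrently. The gains concern sweeps at a given storage, not arithmetic operations.

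**AMS Classification:** 65F10, 65F15, 68W27

## 1 Introduction

PageRank ranks web pages by the long-run behavior of a surfer who follows a link with probability $\alpha\in(0,1)$ and otherwise restarts. Let $P\in\mathbb R^{n\times n}$, $n\ge2$, be column stochastic, let $v$ be a probability vector, and let $e=[1,\dots,1]^T$. The PageRank vector $\pi$ is the stationary vector of the Google matrix $\alpha P+(1-\alpha)ve^T$. Equivalently,
$$A\pi=(1-\alpha)v,\qquad A=I-\alpha P.\tag{1}$$
We write $\kappa=n/(1-\alpha)$. We call $P$ a *link matrix* if, for each $l$, the nonzero entries of column $l$ have a common value $1/n_l$.

When $P$ is too large for working memory, a product with $P$ requires a *sweep*, that is, one reading of its nonzero entries in an order that the algorithm does not control. The power method needs $O((1-\alpha)^{-1}\log(1/\tau))$ sweeps to reach a tolerance $\tau$.

Gleich et al. [2] proposed the inner-outer splitting for large $\alpha$, and Dong et al. [3] developed a two-stage variant. Meng, Dong and Feng [1] added power steps to obtain the MIIO iteration, and preprocessed it with Arnoldi methods. Their main estimate is the convergence factor $(\alpha-\beta)\alpha^{m_1}\beta^{m_2}/(1-\beta)$, which stays away from 1 as $\alpha\to1$. As Section 2.1 explains, this estimate omits a term, and the worst-case factor of MIIO tends to 1.

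In the streaming literature, Das Sarma et al. [4] estimated PageRank by simulating random walks, using a number of sweeps proportional to the square root of the walk length. Chen et al. [5] reduced walk simulation to two sweeps, with that square root appearing in the storage instead. Both methods are randomized and depend polynomially on $1/(1-\alpha)$.

The closest work is on directed Laplacian solvers. Cohen et al. [6, 7] showed that a suitably scaled matrix has a sparse preconditioner, and Kyng et al. [8] gave a deterministic solver in almost linear time. The difficulty for us is the scaling, which is itself essentially a PageRank vector. The reduction of [6] finds it through logarithmically many successive, accurate linear solves. Carried out sweep by sweep with convergence factor $\gamma$, this leads to a count of order $\log^2\kappa/\log(1/\gamma)$, which is unbounded even with storage $n^{1+\delta}$.

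We find the scaling deterministically in $O(\log\kappa/\log(1/\gamma))$ sweeps, the cost of a constant number of solves. This gives our main result, Theorem 3: a splitting with spectral radius at most $\gamma$ for any given $P$ and $\alpha$. It reaches tolerance $\tau$ in $O(\log(\kappa/\tau)/\log(1/\gamma))$ sweeps, preprocessing included, with storage $n\gamma^{-2}$ up to logarithmic factors. Unlike MIIO, the method inspects individual entries during a sweep. It is of interest only when $P$ has more nonzero entries than can be stored.

Section 2 reviews MIIO and the sparsification that we need. Section 3 constructs and analyzes the new method. Section 4 shows that its number of sweeps is optimal up to a constant in a natural range of parameters. Section 5 concludes.

## 2 Preliminaries

Products, quotients, inequalities and scalar functions of vectors are taken entrywise.

### 2.1 The MIIO iteration for PageRank

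Fix $0<\beta<\alpha$. One MIIO step [1] has three parts.

1. Perform $m_1$ power steps, with result $u$, and form $f=(\alpha-\beta)Pu+(1-\alpha)v$.
2. Repeat $u\leftarrow\beta Pu+f$ a total of $m_2$ times.
3. Solve $(I-\beta P)u^{\rm new}=(\alpha-\beta)Pu+(1-\alpha)v$.

**Remark 1.** The proof of [1, Theorem 1] treats $f$ as a constant, although $f$ depends on the iterate (see [1, Algorithm 4]). Suppose that $P$ has two closed classes, so that $Pz=z$ and $e^Tz=0$ for some $z\ne0$. Following an error $z$ through the three parts shows that it is multiplied by
$$\alpha^{m_1}\Big(1-(1-\alpha)\frac{1-\beta^{m_2}}{1-\beta}\Big)\frac{\alpha-\beta}{1-\beta}.$$
For fixed $\beta,m_1,m_2$, this tends to 1 as $\alpha\to1$. We use no result of [1] below.

### 2.2 Sparse copies of a nonnegative matrix

For a nonnegative matrix $B$, let $\mathcal E_B(f)=\sum_{i,l}B_{il}(f_i-f_l)^2$. In the spirit of [7], we call a nonnegative matrix $B'$ an *$\varepsilon$-copy* of $B$ if
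$$|f^T(B'-B)g|\le\varepsilon\sqrt{\mathcal E_B(f)\,\mathcal E_B(g)}\qquad\text{for all }f,g.\tag{2}$$
Taking $f=e$ or $g=e$ shows that $B'$ and $B$ have the same row and column sums. Hence
$$\mathcal E_{B'}(f)=\mathcal E_B(f)-2f^T(B'-B)f\le(1+2\varepsilon)\mathcal E_B(f).$$
It follows that an $\varepsilon'$-copy of an $\varepsilon$-copy is an $\varepsilon''$-copy, where $1+2\varepsilon''=(1+2\varepsilon)(1+2\varepsilon')$. By Cauchy–Schwarz, a sum of $\varepsilon$-copies is an $\varepsilon$-copy of the sum.

The next lemma combines known tools: short cycles [9], spanner bundles [10], matrix pessimistic estimators [11] and merge-and-reduce [12]. Sparser approximations are known [13, 14]. We include a proof because we need determinism and small working storage together.

**Lemma 1.** *Let $0<\varepsilon\le1$. An $\varepsilon$-copy of a nonnegative $n\times n$ matrix can be computed deterministically in one sweep, storing $O(n\varepsilon^{-2}\log^{12}n)$ numbers.*

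*Proof.* Regard the nonzero entries as weighted edges between $n$ row vertices and $n$ column vertices. A vector $f$ assigns $f_i$ to both vertices with index $i$. Put
$$L=2\lceil\log_2 2n\rceil,\qquad\varepsilon_0=\varepsilon/(8L^2),\qquad t=\lceil2L^7/\varepsilon_0^2\rceil.$$
Any $4n$ edges contain a cycle of length at most $L$. Indeed, repeatedly deleting vertices of degree at most 2 leaves a nonempty graph of minimum degree at least 3. Without such a cycle, a ball of radius $L/2$ in that graph would have more than $2n$ vertices.

*One round.* Let a stored matrix $B$ have $\nu>16nt$ edges. Scan them by decreasing weight, setting an edge aside unless it closes a cycle of length at most $L$ with edges set aside in the same scan. Perform $t$ such scans, each on the edges that remain. At most $4nt$ edges are set aside.

The ends of each remaining edge $(i,l)$ are joined by $t$ edge-disjoint paths, each made of fewer than $L$ edges of weight at least $B_{il}$. Thus
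$$B_{il}(f_i-f_l)^2\le(L/t)\,\mathcal E_B(f).$$
From the remaining edges, extract edge-disjoint cycles of length at most $L$ until fewer than $4n$ edges are left. This gives at least $\nu/(2L)$ cycles. If $\mathcal E_C$ denotes the contribution of a cycle $C$ to $\mathcal E_B$, then
$$\mathcal E_C\le(L^2/t)\,\mathcal E_B,\qquad\sum_C\mathcal E_C\le\mathcal E_B.$$

Let $p_C$ be the least weight on $C$. Let $Z_C$ have entries $\pm p_C$ alternating around $C$, with a minus sign on a lightest edge. Its row and column sums vanish, so constants may be subtracted from $f$ and $g$ in $f^TZ_Cg$. The oscillation of $f$ on $C$ is at most $(L\mathcal E_C(f)/p_C)^{1/2}$. Therefore
$$|f^TZ_Cg|\le L^2\sqrt{\mathcal E_C(f)\,\mathcal E_C(g)}.\tag{3}$$

Let $U$ be the symmetric matrix of $\mathcal E_B$, with pseudoinverse $U^+$. By (3), $Z_C$ and $Z_C^T$ vanish on $\ker U$. Put
$$\widehat Z_C=(U^+)^{1/2}Z_C(U^+)^{1/2},\qquad Y_C=\begin{pmatrix}0&\widehat Z_C\\ \widehat Z_C^T&0\end{pmatrix}.$$
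Both $\|\widehat Z_Cy\|_2^2$ and $\|\widehat Z_C^Ty\|_2^2$ are at most $(L^6/t)\,\mathcal E_C((U^+)^{1/2}y)$. Hence $\sum_CY_C^2\preceq\sigma^2I$, where $\sigma^2=L^6/t$.

For symmetric $F$ and $Y$, Tropp [15, Corollary 3.3 and Lemma 4.3] gives
$$\tfrac12\operatorname{tr}\exp(F+Y)+\tfrac12\operatorname{tr}\exp(F-Y)\le\operatorname{tr}\exp(F+Y^2/2).$$
Let $\lambda=\sqrt{2\ln4n}/\sigma$. We can therefore fix signs $s_C=\pm1$ one at a time without increasing
$$\Phi=\operatorname{tr}\exp\Big(\lambda\sum_{C\text{ fixed}}s_CY_C+\frac{\lambda^2}2\sum_{C\text{ not fixed}}Y_C^2\Big).$$
If each evaluation has relative error at most $1/(10n^2)$, then $\Phi$ at most doubles overall. Initially $\Phi\le8n^2$, so at the end
$$\Big\|\sum_Cs_C\widehat Z_C\Big\|_2\le\frac{\ln(16n^2)}{\lambda}=\sigma\sqrt{2\ln4n}\le\varepsilon_0.$$

The same reasoning shows that the exponent has norm $O(\log n)$ throughout. Its exponential can be replaced by a Taylor polynomial of degree $O(\log n)$, and cyclicity of the trace removes the square roots of $U^+$. The trace is then accumulated one diagonal entry at a time, applying $U^+$ iteratively. This needs only $O(n)$ additional numbers.

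Reverse all signs if necessary, so that at least half are $+1$. Then $B+\sum_Cs_CZ_C$ is an $\varepsilon_0$-copy of $B$ with at most $(1-1/(4L))\nu$ edges.

*One sweep.* Cut the incoming entries into blocks of $16nt$, and view the blocks as leaves of a binary tree of depth $L$. At each internal node, add the matrices of the two children and perform rounds until at most $16nt$ edges remain. At most $4L$ rounds are needed per node, and $O(L)$ matrices are stored at any time. The root is an $\varepsilon$-copy of the input, because $(1+2\varepsilon_0)^{4L^2}\le\exp(\varepsilon)\le1+2\varepsilon$. ∎

For $x>0$ and $X=\operatorname{diag}(x)$, we write $Q=\operatorname{Copy}(x,\varepsilon)$ when $QX$ is the $\varepsilon$-copy of $PX$ given by Lemma 1. This $Q$ is column stochastic. We abbreviate
$$\mathcal E_x(f)=\alpha\sum_{i,l}P_{il}x_l(f_i-f_l)^2.$$

## 3 Proposed Approaches

### 3.1 A splitting iteration for PageRank

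Call $x>0$ a *scaling vector* if $Ax\ge e/4$ and $\|x\|_1\le3\kappa/2$. Such a vector satisfies $x\ge e/4$.

**The splitting scheme.** Given a scaling vector $x$ and $0<\gamma\le1/2$, form $Q=\operatorname{Copy}(x,\gamma/4)$. Starting from $u^{(0)}=v$, compute
$$(I-\alpha Q)u^{(k+1)}=\alpha(P-Q)u^{(k)}+(1-\alpha)v.\tag{4}$$
Each step uses one sweep, since the solve involves only the stored matrix $Q$. The analysis is the preconditioning argument of [7].

**Theorem 1.** *The iteration matrix $M=\alpha(I-\alpha Q)^{-1}(P-Q)$ of (4) satisfies $\|M^k\|_1\le4\kappa\gamma^k$ for all $k\ge0$. In particular, $\rho(M)\le\gamma$.*

*Proof.* Define
$$\|f\|_*^2=f^TAXf=\tfrac12\mathcal E_x(f)+\tfrac12\sum_i\big((Ax)_i+(1-\alpha)x_i\big)f_i^2.$$
The row and column sums of $\alpha PX$ are at most $x$. Hence
$$\frac{1-\alpha}2\sum_ix_if_i^2\le\|f\|_*^2\le2\sum_ix_if_i^2.$$

Let $E=\alpha(Q-P)X$. By (2), $|f^TEg|\le(\gamma/2)\|f\|_*\|g\|_*$. If $f=X^{-1}MXg$, then $(AX-E)f=-Eg$. Multiplying by $f^T$ gives $(1-\gamma/2)\|f\|_*\le(\gamma/2)\|g\|_*$, and so $\|f\|_*\le\gamma\|g\|_*$.

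Finally, every vector $u$ satisfies
$$\|X^{-1}u\|_*^2\le8\|u\|_1^2,\qquad\|u\|_1^2\le\|x\|_1\sum_i\frac{u_i^2}{x_i}\le\frac{3\kappa}{1-\alpha}\|X^{-1}u\|_*^2.$$
The claim follows from $24\kappa/(1-\alpha)\le12\kappa^2$. ∎

### 3.2 A concurrent continuation algorithm for the scaling vector

Fix an integer $b\ge2$ and let $w=\alpha Pe$. For $j\ge0$, define the residual at level $j$ by
$$R_j(x)=Ax+b^{-j}wx^2-e.\tag{5}$$
Then $R_0(e)=0$, and for large $j$ an approximate zero of $R_j$ is a scaling vector. If $R_{j-1}(x)=0$, then $R_j(x)\le0\le R_j(bx)$. This suggests seeking the solution at level $j$ within a factor of about $b$ of the solution at level $j-1$.

Finishing each level before starting the next would multiply the number of levels by the cost of a solve. We update all levels in every sweep instead, as the parareal method [16] does for time steps. Each level then relies on a neighbor that may still be badly wrong in some entries, and the analysis must allow for this.

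Let $\eta$ be the $C^1$ function on $(0,\infty)$ that vanishes on $[1,b]$, has $\eta''=1$ on $(\frac12,1)\cup(b,b+\frac12)$, and has $\eta''=0$ on the other intervals. Define
$$\chi(t)=\begin{cases}t+2\eta(t),&t\le1,\\ t-2\eta(t),&t\ge1.\end{cases}$$
Thus $\chi$ is a smooth truncation. It equals $t$ on $[1,b]$, takes values in $[\frac34,b+\frac14]$, and has zero derivative outside $[\frac12,b+\frac12]$.

Below, $a\ge3$ is a sufficiently large absolute integer, and $\operatorname{mid}$ denotes the entrywise median.

---

**Algorithm 1.** Concurrent continuation

1. Set $\varepsilon=b^{-a}$, $J=\lceil\log_b(9\kappa^3)\rceil$ and $K=(a+7)J$. Compute $w$ in one sweep.
2. Set $x^{(0,k)}=x^{(j,0)}=e$ for all $j,k$.
3. For $k=0,\dots,K-1$, do the following for all $j=1,\dots,J$, writing $x=x^{(j-1,k)}$ and $z=x^{(j,k)}$.
   - (3.1) Set $\bar z=x\,\chi(z/x)$.
   - (3.2) Compute $Q=\operatorname{Copy}(\bar z,\varepsilon)$. All $J$ copies are built in the same sweep.
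   - (3.3) Let $\psi_i$ be the inverse of $t\mapsto t+b^{-j}w_it^2$ on $[0,\infty)$. Set $x^{(j,k+1)}=z'$, where
$$z'=\operatorname{mid}\big(x/2,\ \psi(\alpha Qz'+e),\ 2bx\big).\tag{6}$$
4. Return $x^{(J,K)}$.

---

Each $\psi_i$ is 1-Lipschitz, so the right side of (6) is a contraction with factor $\alpha$ in the 1-norm. Hence $z'$ exists, is unique, and is obtained without reading $P$.

We measure residuals by
$$N_x(r)=\max_{\|f\|_\infty\le1}\big(f^Tr-\mathcal E_x(f)\big),\qquad\Delta_j(x)=N_x(R_j(x)).$$
Directly from the definition, $0\le N_x(r)\le\|r\|_1$ and $N_x(r+\mu)\le N_x(r)+\|\mu\|_1$. Testing with $f/\lambda$ gives
$$f^Tr\le\lambda N_x(r)+\mathcal E_x(f)/\lambda\qquad(\lambda>0,\ \lambda\ge\|f\|_\infty).\tag{7}$$
We write $Y\lesssim Z$ for $Y\le b^CZ$, where $C$ is an absolute constant that does not depend on $a$. Since $b\ge2$, this notation absorbs numerical constants.

For a $C^1$ function $\phi$, put
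$$\phi^\sharp(t)=\phi(t)-t\phi'(t),\qquad D_\phi(s,t)=\phi(s)-\phi(t)-\phi'(t)(s-t).$$
The linear part of the next identity is a discrete form of the general relative entropy identity of Michel, Mischler and Perthame [17].

**Lemma 2.** *Let $x,z>0$, $h=z/x$, $j'\le j$ and $q=b^{-j'}wx^2$. Then*
$$\phi'(h)R_j(z)+\phi^\sharp(h)R_{j'}(x)=A\big(x\phi(h)\big)-\phi(1)e+G_\phi+D_\phi(1,h)+q\,\omega_\phi(h),\tag{8}$$
*where*
$$(G_\phi)_i=\alpha\sum_lP_{il}x_lD_\phi(h_l,h_i),\qquad\omega_\phi(t)=b^{j'-j}t^2\phi'(t)+\phi^\sharp(t).$$

*Proof.* For all $s,t>0$ we have $\phi'(t)s+\phi^\sharp(t)=\phi(s)-D_\phi(s,t)$. Taking $t=h_i$, with $s=h_i$ and with $s=h_l$, gives
$$\phi'(h)Az+\phi^\sharp(h)Ax=A(x\phi(h))+G_\phi.$$
Taking $s=1$ handles the constant terms in (5). The quadratic terms give $q\,\omega_\phi(h)$. ∎

In the next two lemmas, $x,z>0$ are arbitrary, $h=z/x$ and $j'=j-1$. Then
$$\omega_\eta(t)=\eta(t)+t\eta'(t)(t/b-1)\ge\eta(t)\ge0.$$
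Since $\eta$ is convex, every term of
$$H=e^T\big(G_\eta+D_\eta(1,h)+q\,\omega_\eta(h)\big)$$
is nonnegative.

**Lemma 3.** *Each $\theta\in\{\eta',\eta^\sharp,\chi',\chi^\sharp\}$ satisfies*
$$\|\theta(h)\|_\infty\le2b,\qquad\mathcal E_x(\theta(h))+\mathcal E_z(\theta(h))\lesssim H.\tag{9}$$
*Moreover, if $R_j(z)=r+\mu$ and $\eta'(h)^T\mu=-\frac12\|\mu\|_1$, then*
$$H+\|\mu\|_1\lesssim\Delta_{j-1}(x)+N_z(r).\tag{10}$$

*Proof.* We first show that
$$(1+s)\big(\eta'(s)-\eta'(t)\big)^2\le6b\,D_\eta(s,t)\qquad(s,t>0).\tag{11}$$
Since $\eta'$ is nondecreasing and 1-Lipschitz,
$$D_\eta(s,t)=\int_t^s(\eta'(u)-\eta'(t))\,du\ge\tfrac12(\eta'(s)-\eta'(t))^2.$$
This proves (11) for $s\le2b$. If $s>2b$ and the left side is nonzero, then $t<b+\frac12$ and $0<\eta'(s)-\eta'(t)\le1$. The part of the integral over $[b+\frac12,s]$ is at least $\frac s4(\eta'(s)-\eta'(t))$, which again gives (11).

Take $s=h_l$ and $t=h_i$ in (11), multiply by $\alpha P_{il}x_l$ and sum. This proves the energy bound in (9) for $\theta=\eta'$. Next, $|\chi''|=2\eta''$ and $(\phi^\sharp)'=-t\phi''$ almost everywhere. So all four functions satisfy $|\theta'|\le4b\eta''$, and hence $|\theta(s)-\theta(t)|\le4b|\eta'(s)-\eta'(t)|$. This gives the other energy bounds. The bound on $\|\theta(h)\|_\infty$ holds because $|\eta'|\le\frac12$, $0\le\chi'\le1$, and $\eta^\sharp$ and $\chi^\sharp$ vanish at 1.

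Now sum the entries of (8) with $\phi=\eta$. Since $\eta(1)=0$ and $e^TA=(1-\alpha)e^T$, we obtain
$$H+\tfrac12\|\mu\|_1\le\eta'(h)^Tr+\eta^\sharp(h)^TR_{j-1}(x).$$
Apply (7) to the first term with $N_z$ and to the second with $N_x$. By (9), we can choose $\lambda\lesssim1$ so that the two energy terms total at most $H/2$. This proves (10). ∎

The next lemma controls step (3.1), with no assumption on the size of $z/x$.

**Lemma 4.** *The vector $\bar z=x\chi(h)$ satisfies $\Delta_j(\bar z)\lesssim\Delta_{j-1}(x)+\Delta_j(z)$.*

*Proof.* Identity (8) with $\phi=\chi$ reads
$$R_j(\bar z)=\chi'(h)R_j(z)+\chi^\sharp(h)R_{j-1}(x)-\zeta,$$
where
$$\zeta=G_\chi+D_\chi(1,h)+q\big(\omega_\chi(h)-\chi(h)^2/b\big).$$
Both $2\eta+\chi$ and $2\eta-\chi$ are convex, so $|D_\chi|\le2D_\eta$. Also,
$$\omega_\chi(t)-\chi(t)^2/b=\pm2\omega_\eta(t)+(t^2-\chi(t)^2)/b.$$
For $t\le2b$, the last term has modulus $2\eta(t)(t+\chi(t))/b\le8\omega_\eta(t)$. For $t>2b$, its modulus is at most $t^2/b\le4\omega_\eta(t)$. Therefore $\|\zeta\|_1\le10H$.

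Let $\|f\|_\infty\le1$. We use the product rule
$$f_i\theta(h_i)-f_l\theta(h_l)=\theta(h_l)(f_i-f_l)+f_i\big(\theta(h_i)-\theta(h_l)\big).$$
We have $x_l\chi^\sharp(h_l)^2\lesssim\bar z_l$. We also have $z_l\chi'(h_l)^2\lesssim\bar z_l$, because $\chi'(h_l)=0$ when $z_l>2bx_l$. Together with (9), this gives
$$\mathcal E_z(f\chi'(h))+\mathcal E_x(f\chi^\sharp(h))\lesssim\mathcal E_{\bar z}(f)+H.$$
By (7) with a sufficiently large $\lambda\lesssim1$,
$$f^TR_j(\bar z)\le\lambda\big(\Delta_j(z)+\Delta_{j-1}(x)\big)+\mathcal E_{\bar z}(f)+11H.$$
Subtract $\mathcal E_{\bar z}(f)$, maximize over $f$, and apply (10) with $\mu=0$. ∎

**Lemma 5.** *Let $x>0$ and $x/2\le\bar z\le2bx$. Let $Q=\operatorname{Copy}(\bar z,\varepsilon)$ with $\varepsilon=b^{-a}$, and let $z'$ solve (6). If $a$ exceeds an absolute constant, then*
$$\Delta_j(z')\lesssim\Delta_{j-1}(x)+\varepsilon^2\Delta_j(\bar z).$$

*Proof.* Write $R_j(z')=r+\mu$, where
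$$r=\alpha(Q-P)z',\qquad\mu=z'+b^{-j}w(z')^2-\alpha Qz'-e.$$
By (6), $\mu_i>0$ forces $z_i'=x_i/2$, and $\mu_i<0$ forces $z'_i=2bx_i$. Thus $\eta'(z'/x)^T\mu=-\frac12\|\mu\|_1$. Applying (10) to the pair $x,z'$ gives
$$\Delta_j(z')\le N_{z'}(r)+\|\mu\|_1\lesssim\Delta_{j-1}(x)+N_{z'}(r).\tag{12}$$

Put $g=z'/\bar z$. Its entries lie in $[1/(4b),4b]$, so $\mathcal E_{\bar z}\le4b\,\mathcal E_{z'}$. By (2),
$$f^Tr\le\varepsilon\sqrt{\mathcal E_{\bar z}(f)\mathcal E_{\bar z}(g)}\le\mathcal E_{z'}(f)+b\varepsilon^2\mathcal E_{\bar z}(g).$$
Hence
$$N_{z'}(r)\le b\varepsilon^2\mathcal E_{\bar z}(g).\tag{13}$$

Finally, apply (8) to the pair $\bar z,z'$, with $j'=j$ and $\phi(t)=(t-1)^2$. Here $D_\phi(s,t)=(s-t)^2$ and $\omega_\phi(t)=(t-1)^2(2t+1)\ge0$. Summing the entries gives
$$\mathcal E_{\bar z}(g)\le2(g-e)^TR_j(z')+(e-g^2)^TR_j(\bar z).$$
The two test vectors have maximum norm $\lesssim1$. Their energies, with respect to either $\bar z$ or $z'$, are $\lesssim\mathcal E_{\bar z}(g)$. So (7) with a sufficiently large $\lambda\lesssim1$ yields
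$$\mathcal E_{\bar z}(g)\lesssim\Delta_j(z')+\Delta_j(\bar z).\tag{14}$$

Combining (12)–(14),
$$\Delta_j(z')\lesssim\Delta_{j-1}(x)+\varepsilon^2\Delta_j(\bar z)+\varepsilon^2\Delta_j(z').$$
For $a$ large, the last term can be absorbed into the left side. ∎

**Theorem 2.** *For every column stochastic $P$, every $\alpha\in(0,1)$ and every integer $b\ge2$, Algorithm 1 returns a scaling vector after $K+1=O(1+\log\kappa/\log b)$ sweeps.*

*Proof.* Let $d_{j,k}=\Delta_j(x^{(j,k)})$. Then $d_{0,k}=0$ and $d_{j,0}\le\|w\|_1\le n$. Choose $a$ large enough to cover also the combined implicit exponent in Lemmas 4 and 5. For $j\ge1$, these lemmas give
$$d_{j,k+1}\le b^a\big(d_{j-1,k}+\varepsilon^2d_{j,k}\big)\le b^ad_{j-1,k}+b^{-3}d_{j,k}.\tag{15}$$
We claim that
$$d_{j,k}\le n\,b^{(a+3)j-k}.\tag{16}$$
This holds for $k=0$. If it holds for $k$, the right side of (15) is at most $2b^{-3}n\,b^{(a+3)j-k}$. That is at most half of the bound required for $k+1$, which proves the claim.

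Let $x=x^{(J,K)}$ and $W=nb^{3J}$. By (6), $\|x\|_1\le W$. Since $b^J\ge9\kappa^3\ge16n^2$, estimate (16) gives
$$d_{J,K}\le nb^{-4J}\le1/(16W).$$
Apply (7) to plus or minus a coordinate vector, whose energy is at most $W$, with $\lambda=4W$. This yields $\|R_J(x)\|_\infty\le\frac12$.

Consequently $Ax\le\frac32e$, and summing entries gives $\|x\|_1\le3\kappa/2$. Since $w\le ne$, we have $b^{-J}wx^2\le e/4$. Therefore
$$Ax=e+R_J(x)-b^{-J}wx^2\ge e/4.\qquad∎$$

**Remark 2.** Two features of (15) matter. The error of the neighboring level enters linearly, and its coefficient is a power of $b$, independent of $n$ and $\alpha$. The amplification across all levels is therefore $b^{O(J)}$, which $O(J)$ sweeps remove.

### 3.3 The preprocessed splitting algorithm for computing PageRank

---

**Algorithm 2.** The preprocessed splitting iteration

1. Run Algorithm 1 with $b=\max\{2,\lfloor\gamma^{-1/a}\rfloor\}$, obtaining $x$.
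2. Compute $Q=\operatorname{Copy}(x,\gamma/4)$ in one sweep.
3. Run iteration (4).

---

**Theorem 3.** *Let $P$ be column stochastic, $\alpha\in(0,1)$ and $1/n\le\gamma\le1/2$. Algorithm 2 is deterministic and has the following properties, whatever the order of the entries in each sweep.*

1. *It stores $O(n\gamma^{-2}\log^{12}n\,\log\kappa)$ numbers. Steps 1 and 2 take $O(\log\kappa/\log(1/\gamma))$ sweeps and do not depend on $v$.*
2. *Each iteration takes one sweep, and for every probability vector $v$,*
$$\rho(M)\le\gamma,\qquad\|u^{(k)}-\pi\|_1\le8\kappa\gamma^k.$$
*Hence 1-norm error $\tau\in(0,1)$ is reached in $O(\log(\kappa/\tau)/\log(1/\gamma))$ sweeps in total.*
3. *If $P$ is a link matrix, $v=e/n$, and $\alpha$ is a ratio of $O(\log\kappa)$-bit integers, the same total is achieved with $n\gamma^{-2}\log^{O(1)}(\kappa/\tau)$ bits of storage.*

*Proof.* We have $b\le n$, $\log b=\Omega(\log(1/\gamma))$ and $\varepsilon^{-2}=b^{2a}=O(\gamma^{-2})$. Algorithm 1 runs $J=O(\log\kappa)$ instances of Lemma 1 at a time. Parts 1 and 2 now follow from Theorems 1 and 2 and $\|v-\pi\|_1\le2$.

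For part 3, allow relative errors of size $\xi\le1/4$ in the entries of $\bar z$ and $z'$. The perturbed $\bar z$ still lies between $x/2$ and $2bx$, so Lemma 5 applies. All entries remain in $[4^{-J},(4b)^J]$, so the bound $\|x\|_1\le W$ persists. Since $b^J\le9\kappa^4$, these entries lie between $\kappa^{-O(1)}$ and $\kappa^{O(1)}$.

Such a perturbation $\tilde z$ of a vector $z$ changes its residual by at most $\kappa^{O(1)}\xi$ in the 1-norm, and $\mathcal E_{\tilde z}\ge\mathcal E_z/2$. By (7) with $\lambda=2$,
$$\Delta_j(\tilde z)\le2\Delta_j(z)+\kappa^{O(1)}\xi.$$
After increasing $a$ by 2, (15) holds with an additional term $\kappa^{O(1)}\xi$. The induction for (16) has slack at least $\frac12b^{-K}=\kappa^{-O(1)}$. Thus Theorem 2 survives with $\xi=\kappa^{-O(1)}$.

We may therefore solve (6) by finitely many rounded contraction steps. We may also round the $l$th entry of each vector passed to $\operatorname{Copy}$ to a multiple of $n_l2^{-p}$, with $p=O(\log\kappa)$. The numbers $n_l$ are counted in the first sweep. All edge weights in Lemma 1 are then multiples of $2^{-p}$ of size $\kappa^{O(1)}$, and the cycle updates are exact. The nonzero eigenvalues of $U$ lie between $2^{-p}n^{-2}$ and $\kappa^{O(1)}$. Hence $\log^{O(1)}\kappa$-bit arithmetic suffices to evaluate $\Phi$, with $U^+$ applied by Richardson iteration.

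Finally, Theorem 1 shows that errors of 1-norm at most $\tau/(16\kappa)$ in the steps of (4) accumulate to at most $\tau/2$. This accuracy is reached by the Neumann series for $(I-\alpha Q)^{-1}$ with $O(\log(\kappa/\tau))$-bit numbers. ∎

**Remark 3.** The factor stated in [1, Theorem 1] refers to a step containing at least $m_1+m_2$ products with $P$, and by Remark 1 the actual factor can tend to 1. In Theorem 3 the factor $\gamma$ is prescribed, refers to a single sweep, and holds for every $\alpha<1$. The damping factor enters the storage and the preprocessing sweeps only through $\log\kappa$. The proof of Theorem 1 also shows that the same $Q$ serves every smaller damping factor.

**Remark 4.** Suppose that $1-\alpha$ and $\tau$ are at least $n^{-c}$ for a fixed $c$, and that $n$ is large. For fixed $\delta\in(0,1)$, the choice $\gamma=n^{-\delta/3}$ gives $O(1/\delta)$ sweeps with storage $O(n^{1+\delta})$. The choice $\gamma=1/\log n$ gives $O(\log n/\log\log n)$ sweeps with storage $n\log^{O(1)}n$. For $v=e/n$ we have $\pi\ge e/\kappa$, so the same bounds give relative error $\tau$ in every entry.

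## 4 Optimality of the Number of Sweeps

We compare Theorem 3 with arbitrary algorithms whose output is determined by their final memory and random choices. The lower bound adapts the layered instance of Chen et al. [5], which builds on [18], and the pointer-chasing argument of Nisan and Wigderson [19]. We claim no novelty for it, and include the proof to cover PageRank with uniform $v$.

**Proposition 1.** *Let $\frac12\le\alpha<1$, $v=e/n$, $k\ge1$ and $n\ge2^{2k+7}$. Suppose that a randomized algorithm with $k$ sweeps and $S$ bits of storage returns, for every link matrix, a vector $\hat\pi$ with $\|\hat\pi-\pi\|_1\le\alpha^{k+1}/40$ with probability at least $2/3$. Then $S=\Omega(n^{1+1/k}/k^5)$.*

*Proof.* Put
$$\lambda=\alpha^{k+1},\qquad m_0=\frac n{2k+2},\qquad d=\lfloor(\lambda m_0/32)^{1/k}\rfloor,\qquad m=d\lfloor m_0/d\rfloor.$$
Then $d\ge\max\{1,2^{-10}n^{1/k}\}$, $m\ge m_0/2$ and $16d^k\le\lambda m$.

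Take layers $V_1,\dots,V_{k+1}$ of $m$ pages, each divided into $d$ equal blocks. For $i\le k$, each $z\in V_i$ links to one independent uniform page $F_i(z,c)$ in each block $c$ of $V_{i+1}$. Pages of $V_{k+1}$ link to themselves. The other pages, at least $n/2$ in number, all link to a single uniform page $z_1=F_0\in V_1$. Each sweep presents the self-loops, followed by $F_k,\dots,F_1,F_0$.

Fix the algorithm's random choices so that it succeeds with probability at least $2/3$ on this input. Define a hidden path by $z_{i+1}=F_i(z_i,c_i)$, with independent uniform $c_i$.

Record the memory after each $F_i$ is read. Let $\Pi_i$ be this record up to the end of $F_i$ in sweep $i$, with $\Pi_0$ empty. Each item depends on the previous items and a single $F_j$. Hence the $F_j$ are conditionally independent given $\Pi_i$.

For $i\ge1$, let $\delta_i(z)\in[0,1]$ be the average over $c$ of the total variation distance between the law of $F_i(z,c)$ given $\Pi_i$ and its unconditional law. The entries of $F_i$ are independent, and $\Pi_i$ has at most $k(k+1)S$ bits. Pinsker's and Jensen's inequalities give
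$$\mathbb E\,\frac1m\sum_z\delta_i(z)\le k\sqrt{S/(md)}.$$

Let $\theta_i$ be the expected distance of $z_{i+1}$ from uniform, given $\Pi_i$, $(F_j)_{j\ne i}$ and $c_1,\dots,c_{i-1}$. Then $\theta_0=0$, and $\theta_i=\mathbb E\,\delta_i(z_i)$ for $i\ge1$. The record $\Pi_i$ is determined by $\Pi_{i-1}$ and $(F_j)_{j\ne i-1}$. So, given $\Pi_i$, the page $z_i$ has expected distance at most $\theta_{i-1}$ from uniform. Therefore
$$\theta_i\le\theta_{i-1}+k\sqrt{S/(md)},\qquad\theta_k\le k^2\sqrt{S/(md)}.$$

Let $T=\{u\in V_{k+1}:\hat\pi_u\ge\lambda d^{-k}/4\}$ if $\|\hat\pi\|_1\le2$, and let $T$ be empty otherwise. Then $|T|\le8d^k/\lambda\le m/2$. Since $T$ is determined by $\Pi_k$ and $(F_j)_{j\ne k}$,
$$\Pr(z_{k+1}\in T)\le\tfrac12+\theta_k.$$

On the other hand, let $\mu$ be the law of $z_{k+1}$ given the graph. Its nonzero entries are at least $d^{-k}$, and the Neumann series for (1) gives $\pi\ge\lambda\mu/2$. Each $u\notin T$ with $\mu_u>0$ thus contributes at least $\lambda\mu_u/4$ to the error. On success, $\mu(T)\ge9/10$, so $\Pr(z_{k+1}\in T)\ge3/5$. It follows that $\theta_k\ge1/10$ and $S\ge md/(100k^4)$. ∎

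**Corollary 1.** *Fix $c\ge1$ and let $n$ be large. Consider link matrices with $v=e/n$, tolerance $n^{-c}$, and any $\alpha\in[\frac12,1-n^{-c}]$ that is a ratio of $O(\log n)$-bit integers. Let the storage be $ns$ bits, where $\log^Cn\le s\le n$ and $C$ is a sufficiently large absolute constant. Then Algorithm 2 uses $O(\log n/\log s)$ sweeps, uniformly in $\alpha$, and no randomized algorithm improves on this by more than a constant factor.*

*Proof.* The upper bound is Theorem 3 with $\gamma=s^{-1/4}$. For the lower bound we may assume $2^{2k+7}\le n$, since otherwise $k=\Omega(\log n)$. Then $n^{-c}\le\alpha^{k+1}/40$, and Proposition 1 gives $n^{1/k}=O(sk^5)=O(s^6)$. ∎

## 5 Conclusions

We have constructed a deterministic splitting for PageRank with a prescribed convergence factor per sweep, valid for every damping factor below 1. Running all continuation levels concurrently makes the preprocessing cost as many sweeps as a constant number of preconditioned solves. In the range of Corollary 1, the total is optimal up to a constant factor, and randomization cannot improve its order.

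The results are theoretical, and we report no numerical experiments. The constants and logarithmic factors are large. The simple inner solvers described here take time polynomial in $\kappa$, so they do not compete in arithmetic with the in-memory methods of [7, 8]. Combining the present number of sweeps with nearly linear arithmetic is a natural next problem.

## References

[1] G.-C. Meng, Y.-X. Dong, Y.-H. Feng, Enhanced preprocessed multi-step splitting iterations for computing PageRank. arXiv:2406.04749 (2024).

[2] D. F. Gleich, A. P. Gray, C. Greif, T. Lau, An inner-outer iteration for computing PageRank. SIAM J. Sci. Comput. 32 (2010).

[3] Y. Dong, C. Gu, Z. Chen, An Arnoldi-Inout method accelerated with a two-stage matrix splitting iteration for computing PageRank. Calcolo 54 (2017).

[4] A. Das Sarma, S. Gollapudi, R. Panigrahy, Estimating PageRank on graph streams. J. ACM 58 (2011).

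[5] L. Chen, G. Kol, D. Paramonov, R. R. Saxena, Z. Song, H. Yu, Near-optimal two-pass streaming algorithm for sampling random walks over directed graphs. arXiv:2102.11251 (2021).

[6] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Sidford, A. Vladu, Faster algorithms for computing the stationary distribution, simulating random walks, and more. arXiv:1608.03270 (2016).

[7] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Rao, A. Sidford, A. Vladu, Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. arXiv:1611.00755 (2016).

[8] R. Kyng, S. Meierhans, M. Probst Gutenberg, Derandomizing directed random walks in almost-linear time. arXiv:2208.10959 (2022).

[9] T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani, J. Wang, Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. FOCS (2018).

[10] I. Koutis, Simple parallel and distributed algorithms for spectral graph sparsification. SPAA (2014).

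[11] A. Wigderson, D. Xiao, Derandomizing the Ahlswede–Winter matrix-valued Chernoff bound using pessimistic estimators, and applications. Theory Comput. 4 (2008).

[12] A. McGregor, Graph stream algorithms: a survey. SIGMOD Record 43 (2014).

[13] L. C. Lau, R. Wang, H. Zhou, Spectral sparsification by deterministic discrepancy walk. SOSA (2025).

[14] E. Anand, Optimal-size directed singular-value sparsifiers in nearly linear time. arXiv:2611.14342 (2026).

[15] J. A. Tropp, User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12 (2012).

[16] J.-L. Lions, Y. Maday, G. Turinici, Résolution d'EDP par un schéma en temps « pararéel ». C. R. Acad. Sci. Paris Sér. I 332 (2001).

[17] P. Michel, S. Mischler, B. Perthame, General relative entropy inequality: an illustration on growth models. J. Math. Pures Appl. 84 (2005).

[18] V. Guruswami, K. Onak, Superlinear lower bounds for multipass graph processing. Algorithmica 76 (2016).

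[19] N. Nisan, A. Wigderson, Rounds in communication complexity revisited. SIAM J. Comput. 22 (1993).
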